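# Optimal Reinsurance with Several Parties Under Distortion Risk Measures: Sharp Constants 1/2 and e for the Layer Formula

Claude

*Autonomous unpublished manuscript*

**Abstract** For an insurer with a distortion risk measure and a reinsurer charging the expected value premium, the minimal cost of a continuously distributed loss can be found by optimizing each thin layer separately. This paper determines how far that layer formula remains valid when a non-negative loss is divided into non-negative shares among any finite number of parties. For arbitrary distortion functions, every allocation costs at least one half of the value given by the formula. For left-continuous distortion functions on an atomless probability space, some allocation costs at most $e$ times that value. Both constants are best possible among constants independent of the number of parties. This remains true when one party charges the expected value premium and all the others use mixtures of two quantiles.

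**Keywords** Distortion risk measure, expected value premium principle, inf-convolution, optimal reinsurance, sharp constants.

## 1 Introduction

Let $X\ge 0$ be the loss of an insurer, defined on an atomless probability space. The insurer retains a part $Y_1\ge0$ and cedes parts $Y_2,\dots,Y_n\ge 0$ to $n-1$ reinsurers, so that $Y_1+\cdots+Y_n=X$. We call $(Y_1,\dots,Y_n)$ an *allocation* of $X$. It is a *treaty* if every $Y_i$ is a Borel function of $X$.

For $Y\ge0$, write $S_Y(t)=P(Y>t)$ and $\mathrm{VaR}_\alpha(Y)=\inf\{t\ge0:S_Y(t)\le\alpha\}$. Let $\mathcal G$ be the set of increasing functions $g:[0,1]\to[0,\infty)$ with $g(0)=0$, where "increasing" is meant in the weak sense. For $g\in\mathcal G$, put
$$\rho_g[Y]=\int_0^\infty g(S_Y(t))\,dt. \tag{1}$$
If $g(1)=1$, this is a distortion risk measure. Other values of $g(1)$ allow for a loading. For instance, $g(u)=(1+\beta)u$ gives the expected value premium $(1+\beta)E[Y]$.

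A *market* is a finite family $g_1,\dots,g_n\in\mathcal G$. If the insurer uses the risk measure $\rho_{g_1}$ and reinsurer $i$ charges $\rho_{g_i}[Y_i]$, the risk of the insurer's total payment is $\sum_i\rho_{g_i}[Y_i]$. We call this sum the *cost* of the allocation, and study
$$V(X)=\inf\Big\{\sum_{i=1}^n\rho_{g_i}[Y_i]:\ Y_i\ge0,\ \sum_{i=1}^nY_i=X\Big\}. \tag{2}$$
The same problem describes an insurance group whose entities hold capital separately.

Zheng, Cui and Yang [1] treated one insurer and one reinsurer charging the expected value premium. Their ceded loss functions range over
$$\mathcal L=\{f:\ 0\le f(x)\le x,\ x-f(x)\text{ is increasing and left-continuous}\}.$$
Their Assumption A requires the insurer's distortion to be left-continuous and to consist of finitely many concave or convex pieces. To restate their optimal value, define
$$G(u)=\inf\Big\{\sum_{i=1}^ng_i(v_i):\ v_i\ge0,\ \sum_{i=1}^nv_i=u\Big\},\qquad 0\le u\le1. \tag{3}$$
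This is the least cost of dividing an event of probability $u$ among the parties, each paying one unit on its own piece. If $X$ has no positive atom, the optimal value in [1] equals $\rho_G[X]$ (see Proposition 2.1). We call $\rho_G[X]$ the *layer formula*, because it prices each layer $(t,t+dt]$ at $G(S_X(t))\,dt$ without regard to the other layers. It makes sense in every market, so one may ask how much of the result of [1] holds in general.

Exact answers are known under restrictions on the allocations or on the distortions. Treaties whose shares all increase with $X$ were studied in [2] and [3], and with several reinsurers in [4]. Without that restriction, closed forms were obtained for concave distortions in [5], for range value-at-risk in [6], and, under further conditions, for distortions that vanish on an initial interval and are concave afterwards in [7]. These three papers allow shares of either sign. For non-negative shares, [8, Theorem 3] proves $V(X)=\rho_G[X]$ when all distortions are continuous and convex, $X$ is bounded, and there is a uniform random variable independent of $X$. Markets that mix concave and convex distortions are considered in [9]. Special inverse S-shaped distortions are treated in [10], where the general inverse S-shaped case is left open.

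This paper makes no assumption on the shape of the distortions. We prove that
$$\tfrac12\,\rho_G[X]\ \le\ V(X)\ \le\ e\,\rho_G[X], \tag{4}$$
where the second inequality assumes that the $g_i$ are left-continuous. We also construct markets showing that neither constant can be improved uniformly in $n$. We know of no earlier two-sided estimate for (2) that covers general distortions with constants independent of $n$.

Two known tools enter the proofs. The lower bound uses the one-dimensional Shapley–Folkman rounding argument, as in Aubin and Ekeland [11]. The new step is a way of stacking and pricing the layers of all parties, under which the rounding errors of all layers together are at most the cost of the allocation. The upper bound adapts the randomized doubling strategy for online bidding. Its ratio $e$ was proved optimal by Chrobak, Kenyon, Noga and Young [12], and the same ratio was obtained for universal scheduling by Epstein et al. [13]. Our example for $e$ follows the idea of their lower bounds. It needs an additional argument, since in (2) the parties may share a loss in arbitrary overlapping ways.

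Section 2 states the results, Section 3 proves the theorems, and Section 4 concludes. Two propositions on the family $\mathcal L$ are proved in the appendix.

## 2 The Main Results

We first relate problem (2) to the model of [1], and then state the bounds and their optimality.

### 2.1 Preparation Work

For $g\in\mathcal G$, the functional $\rho_g$ is monotone and positively homogeneous, and $\rho_g[Y+a]=\rho_g[Y]+ag(1)$ for $a\ge0$. Scaling down the $v_i$ in (3) shows that $G\in\mathcal G$. An increasing left-continuous function is lower semicontinuous, so the infimum in (3) is attained when all $g_i$ are left-continuous. Lebesgue measure is denoted by $|\cdot|$.

Since the probability space is atomless, every $Y\ge0$ has a *rank variable*. This is a uniform random variable $U$ on $(0,1)$ with $Y=\mathrm{VaR}_U(Y)$ almost surely [14, Lemma A.32]. Outside one null set,
$$\{Y>t\}=\{U<S_Y(t)\}\qquad\text{for all }t\ge0. \tag{5}$$
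We call $X$ *regular* if it has no atom in $(0,\infty)$. In that case $S_X$ is continuous on $(0,\infty)$, and a rank variable of $X$ satisfies $U=S_X(X)$ almost surely on $\{X>0\}$.

The first proposition restates the optimal value of [1, Theorem 2.8] in our notation.

**Proposition 2.1** *Let $n=2$, let $g_1$ be a distortion function satisfying Assumption A of* [1]*, and let $g_2(u)=(1+\beta)u$ with $\beta>0$. If $X$ is regular and integrable, then*
$$\inf_{f\in\mathcal L}\big\{\rho_{g_1}[X-f(X)]+\rho_{g_2}[f(X)]\big\}=V(X)=\rho_G[X].$$

Thus the restriction to $\mathcal L$ costs nothing under the expected value premium. For general premiums it rules out any upper bound like (4), which is why it is not imposed in (2).

**Proposition 2.2** *Let $g_1(u)=u$ and $g_2(u)=\boldsymbol I_{\{u>\alpha\}}$, where $0<\alpha<1$. For every $\varepsilon>0$ there is a bounded regular $X$ such that $V(X)\le\rho_G[X]\le\varepsilon$, while*
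$$\rho_{g_1}[X-f(X)]+\rho_{g_2}[f(X)]\ge\tfrac13\qquad\text{for all }f\in\mathcal L.$$

**Example 2.3** (VaR) Let $g_1(u)=\boldsymbol I_{\{u>\alpha\}}$ and $g_2(u)=(1+\beta)u$. Then
$$G(u)=\min\{(1+\beta)(u-\alpha)_+,\,1\}.$$
The break points $\alpha$ and $\alpha+\frac1{1+\beta}$ are the two probability levels of the truncated stop-loss treaty in [1, Example 2.10].

**Example 2.4** (Two quantiles) For $p,c\in(0,1)$, let
$$g_{p,c}(u)=c\,\boldsymbol I_{\{0<u\le p\}}+\boldsymbol I_{\{u>p\}}.$$
This distortion function satisfies Assumption A of [1]. For bounded $Y\ge0$,
$$\rho_{g_{p,c}}[Y]=\mathrm{VaR}_p(Y)+c\,\big(\operatorname{ess\,sup}Y-\mathrm{VaR}_p(Y)\big). \tag{6}$$
A party with such a distortion will be called a *two-quantile party*. If $p\le c$, then $g_{p,c}(u)\ge u$ for all $u$, so the party never charges less than the expected loss.

### 2.2 Sharp Bounds for the Optimization Problem (2)

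**Theorem 2.5** (Lower bound) *For all $g_1,\dots,g_n\in\mathcal G$ and all random variables $Y_1,\dots,Y_n\ge0$,*
$$\rho_G[Y_1+\cdots+Y_n]\le2\sum_{i=1}^n\rho_{g_i}[Y_i]. \tag{7}$$
*Hence $V(X)\ge\frac12\rho_G[X]$ for every $X\ge0$.*

The upper bound uses allocations in which each realized loss is paid in full by a single party. Given a Borel partition $D_1,\dots,D_n$ of $(0,1)$ and a rank variable $U$ of $X$, put
$$Y_i=X\,\boldsymbol I_{\{U\in D_i\}},\qquad i=1,\dots,n. \tag{8}$$
In the terminology of [8], this is a jackpot allocation. For regular $X$ it is the treaty $f_i(x)=x\,\boldsymbol I_{\{S_X(x)\in D_i\}}$.

**Theorem 2.6** (Upper bound) *Let $g_1,\dots,g_n\in\mathcal G$ be left-continuous.*

1) *For every $X\ge0$, there is a partition for which* (8) *costs at most $e\,\rho_G[X]$.*

2) *There is a partition, depending only on the market, for which* (8) *costs at most $4\rho_G[X]$ for every $X\ge0$.*

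To state the optimality of the constants, we single out two kinds of market. Fix $\beta>0$.

- A market of *Type I* consists of $n$ two-quantile parties and one further party, numbered $0$, with $g_0(u)=(1+\beta)u$.
- A market of *Type II* consists of $n$ two-quantile parties, each satisfying $g_i(u)\ge u$ for all $u$.

In each case $V$ and $G$ are formed from all parties in the market.

**Theorem 2.7** (Sharpness) *The following statements hold for each of the two types.*

1) *For every $n\ge2$ and $\varepsilon>0$, there are a market with $n$ two-quantile parties and a bounded regular $X$ with $\rho_G[X]>0$ such that*
$$\frac{V(X)}{\rho_G[X]}\le\frac{1+\varepsilon}{2-2^{1-n}}.$$
*This bound is achieved by a treaty.*

2) *For every $n\ge2$, there are a market with $n$ two-quantile parties and a bounded regular $X$ with $\rho_G[X]>0$ such that, with $q=1+n^{-1/2}$,*
$$\frac{V(X)}{\rho_G[X]}\ge\frac{e\,n\ln q}{(1+1/n)\,(2q+n(q-1))}=e-O(n^{-1/2}).$$

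A market of Type I with $n=1$ is covered by Proposition 2.1, and there $V(X)=\rho_G[X]$. Once the insurer is replaced by a group of entities facing the same reinsurer, the ratio $V(X)/\rho_G[X]$ has infimum $1/2$ and supremum $e$.

**Remark 2.8** The lower bounds on the cost in these theorems hold for all allocations, including randomized ones. For regular $X$, the upper bounds are achieved by treaties. Hence, for regular losses, (4) and its sharpness also hold when only treaties are admitted in (2).

The next corollary bounds the gap between counter-monotonic and general non-negative allocations, a gap discussed in [8]. It also limits what can be gained by replacing $G$ with another distortion.

**Corollary 2.9** 1) *In every market with left-continuous distortions, every $X\ge0$ has an allocation of the form* (8) *with cost at most $2e\,V(X)$.*

2) *For every $K<e$ there is a market of each type with the following property: there is no $H\in\mathcal G$ such that $\rho_H[X]\le V(X)\le K\rho_H[X]$ for all bounded $X\ge0$.*

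*Proof* Part 1) combines Theorems 2.5 and 2.6.

For part 2), Theorem 2.7 gives a market and a bounded $X$ with $V(X)>K\rho_G[X]$ and $V(X)>0$. Suppose that $H$ exists. Then $K>0$. Dividing an event $A$ of probability $u$ among the parties gives
$$H(u)=\rho_H[\boldsymbol I_A]\le V(\boldsymbol I_A)\le G(u).$$
Therefore $V(X)\le K\rho_H[X]\le K\rho_G[X]$, a contradiction. ∎

## 3 Proofs

We begin with two lemmas on convex hulls. Let $g\in\mathcal G$, let $W\subset[0,1]$ be a finite set containing $0$, and let $p\in W$. Denote by $\varphi_p$ the greatest convex function on $[0,p]$ that is at most $g$ on $W\cap[0,p]$.

The graph of $\varphi_p$ is the lower boundary of the convex hull of finitely many points $(w,g(w))$. We call the abscissas of its vertices, including $0$ and $p$, its *nodes*. The function $\varphi_p$ equals $g$ at the nodes and is affine between consecutive nodes. It is non-negative, because the zero function is a convex minorant of $g$. In particular,
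$$\int_0^p\varphi_p'(v)\,dv=g(p). \tag{9}$$

**Lemma 3.1** *If $p,p'\in W$ and $p\le p'$, then $\varphi_p'(v)\ge\varphi_{p'}'(v)$ for all $v\in(0,p)\setminus W$.*

*Proof* We claim that
$$\varphi_p'(v)=\max_{a\in W,\ a<v}\ \ \min_{b\in W,\ v<b\le p}\ \frac{g(b)-g(a)}{b-a}. \tag{10}$$
Let $a^*<v<b^*$ be the nodes adjacent to $v$, and let $\lambda=\varphi_p'(v)$. All points $(w,g(w))$ with $w\in W\cap[0,p]$ lie on or above the line of slope $\lambda$ through $(a^*,g(a^*))$ and $(b^*,g(b^*))$. So the quotient in (10) is at least $\lambda$ whenever $a=a^*$, and at most $\lambda$ whenever $b=b^*$. This proves (10). Its right-hand side can only decrease when $p$ increases. ∎

The second lemma is the Shapley–Folkman argument for one constraint (compare [11]).

**Lemma 3.2** *For $i=1,\dots,n$, let $\varphi_i$ be the hull on $[0,P_i]$ formed from $g_i$, a finite set $W_i\ni0$ and a point $P_i\in W_i$. Suppose that $g_i(P_i)\le c$ for all $i$. If $0\le q_i\le P_i$ and $u=\sum_iq_i\le1$, then*
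$$G(u)\le\sum_{i=1}^n\varphi_i(q_i)+c.$$

*Proof* Minimize $\sum_i\varphi_i(v_i)$ over the compact set $\{v:0\le v_i\le P_i,\ \sum_iv_i=u\}$. Choose a minimizer $v$ with the largest number of indices $i$ for which $v_i$ is a node of $\varphi_i$.

Suppose that two coordinates $v_j$ and $v_k$ are not nodes. Replace them by $v_j+s$ and $v_k-s$. The objective is affine in $s$ near $0$, and hence constant there by minimality. It stays constant until one of the two coordinates reaches a node. This contradicts the choice of $v$.

Thus $g_i(v_i)=\varphi_i(v_i)$ for all $i$, with at most one exception $j$. For that index, $g_j(v_j)\le g_j(P_j)\le\varphi_j(v_j)+c$. Therefore
$$G(u)\le\sum_ig_i(v_i)\le\sum_i\varphi_i(v_i)+c\le\sum_i\varphi_i(q_i)+c.\qquad∎$$

*Proof of Theorem 2.5* In parts 1)–3), the $Y_i$ are bounded and integer-valued. Write $X=\sum_iY_i$ and $C=\sum_i\rho_{g_i}[Y_i]$, and let $U_i$ be a rank variable of $Y_i$. We may assume that $P(X>0)>0$. All relations between random variables are understood almost surely.

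1) *Ordering and pricing the layers.* A *layer* is a pair $(i,s)$, where $s\ge1$ is an integer with $P(Y_i\ge s)>0$. Its *owner* is $i$, its *width* is $P(Y_i\ge s)$, and its *cost* is $g_i(P(Y_i\ge s))$.

List the layers of all parties together as $\ell=1,\dots,L$, in decreasing order of cost. Write $i(\ell)$, $p_\ell$ and $c_\ell$ for the owner, width and cost of layer $\ell$, and put $A_\ell=\{U_{i(\ell)}<p_\ell\}$. By (1) and (5),
$$c_1\ge\cdots\ge c_L,\qquad\sum_{\ell=1}^Lc_\ell=C,\qquad X=\sum_{\ell=1}^L\boldsymbol I_{A_\ell}. \tag{11}$$

Let $W_i$ consist of $0$ and the widths of the layers owned by $i$. For $p\in W_i$, let $\varphi_{i,p}$ be the hull formed from $g_i$, $W_i$ and $p$. Define
$$Z_\ell=\varphi_{i(\ell),p_\ell}'(U_{i(\ell)})\ \text{ on }A_\ell,\qquad Z_\ell=0\ \text{ outside }A_\ell.$$
By (9), $E[Z_\ell]=c_\ell$.

For $t=1,\dots,L$ and $\omega\in\{X\ge t\}$, let $\tau_t(\omega)$ be the $t$-th smallest index $\ell$ with $\omega\in A_\ell$. Put $T_t=Z_{\tau_t}$ on $\{X\ge t\}$, and $T_t=0$ elsewhere. Each index $\ell$ with $\omega\in A_\ell$ equals $\tau_t(\omega)$ for exactly one $t$. Hence $\sum_tT_t=\sum_\ell Z_\ell$, and
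$$\sum_{t=1}^LE[T_t]=C. \tag{12}$$

2) *The estimate for one layer of $X$.* Fix $t$. We show that
$$G(P(X\ge t))\le E[T_t]+c_t. \tag{13}$$
Put
$$P_i=\max\{w\in W_i:g_i(w)\le c_t\},\qquad B_i=\{X\ge t,\ i(\tau_t)=i\},\qquad q_i=P(B_i).$$
The events $B_i$ partition $\{X\ge t\}$, so $\sum_iq_i=P(X\ge t)$.

Since $\tau_t\ge t$, the ordering in (11) gives $c_{\tau_t}\le c_t$. On $B_i$ we therefore have $U_i<p_{\tau_t}\le P_i$. It follows that $q_i\le P_i$ and, by Lemma 3.1, that
$$T_t\ge\varphi_{i,P_i}'(U_i)\qquad\text{on }B_i.$$
The function $\varphi_{i,P_i}'$ is increasing, and the events $B_i\setminus\{U_i<q_i\}$ and $\{U_i<q_i\}\setminus B_i$ have equal probability. Hence
$$E[T_t\boldsymbol I_{B_i}]\ge\int_0^{q_i}\varphi_{i,P_i}'(v)\,dv=\varphi_{i,P_i}(q_i).$$
Summing over $i$ and applying Lemma 3.2 with $c=c_t$ gives (13).

3) *Summation.* By (11), (12) and (13),
$$\rho_G[X]=\sum_{t=1}^LG(P(X\ge t))\le\sum_{t=1}^LE[T_t]+\sum_{t=1}^Lc_t=2C.$$

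4) *General shares.* Now let $Y_i\ge0$ be arbitrary, with sum $X$. For $M,\delta>0$, put $\widetilde Y_i=\lfloor\min\{Y_i,M\}/\delta\rfloor$. These variables are bounded and integer-valued, and
$$\delta\widetilde Y_i\le Y_i,\qquad\min\{X,M\}\le\delta\sum_i\widetilde Y_i+n\delta.$$
By part 3),
$$\int_0^MG(S_X(t))\,dt=\rho_G[\min\{X,M\}]\le2\sum_i\rho_{g_i}[Y_i]+n\delta\,G(1).$$
Letting $\delta\to0$ and then $M\to\infty$ proves (7). ∎

For the upper bound we need one partition that serves all probability levels at once. The difficulty is that the minimizers in (3) need not increase with $u$. We deal with it by the geometric budgets used in [12] and [13].

For $r>1$ and $\xi\in[0,1)$, put $b_k=r^{k+\xi}$ for $k\in\mathbb Z$. For $x>0$, let $b_{r,\xi}(x)$ be the least $b_k$ with $b_k\ge x$, and put $b_{r,\xi}(0)=0$.

**Lemma 3.3** *If $g_1,\dots,g_n\in\mathcal G$ are left-continuous, there is a Borel partition $D_1,\dots,D_n$ of $(0,1)$ such that*
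$$\sum_{i=1}^ng_i\big(|D_i\cap(0,u)|\big)\le\frac r{r-1}\,b_{r,\xi}(G(u)),\qquad0\le u\le1. \tag{14}$$

*Proof* The set $\{v\in[0,1]^n:\sum_ig_i(v_i)\le b_k\}$ is compact and contains $0$. Let $v^{(k)}$ maximize $\sum_iv_i$ on it, and put
$$w_i^{(k)}=\sup_{l\le k}v_i^{(l)},\qquad s_k=\sum_iw_i^{(k)}.$$
Left-continuity gives $g_i(w_i^{(k)})=\sup_{l\le k}g_i(v_i^{(l)})$. Hence
$$\sum_ig_i(w_i^{(k)})\le\sum_{l\le k}\sum_ig_i(v_i^{(l)})\le\sum_{l\le k}b_l=\frac r{r-1}\,b_k. \tag{15}$$
Since the infimum in (3) is attained, $G(u)\le b_k$ implies $u\le\sum_iv_i^{(k)}\le s_k$. In particular, $s_k\ge1$ for large $k$.

Let $w_i^{(-\infty)}$ and $s_{-\infty}$ be the limits as $k\to-\infty$. Cut $(0,s_{-\infty}]$ into $n$ consecutive intervals of lengths $w_i^{(-\infty)}$. For each $k$, cut $(s_{k-1},s_k]$ into $n$ consecutive intervals of lengths $w_i^{(k)}-w_i^{(k-1)}$. Let $D_i$ be the union of all the $i$-th intervals, intersected with $(0,1)$. These sets partition $(0,1)$, and by telescoping,
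$$|D_i\cap(0,s_k]|\le w_i^{(k)}.$$
By (15), the left-hand side of (14) is at most $\frac r{r-1}b_k$ for every $k$ with $b_k\ge G(u)$. Taking the infimum over these $k$ proves (14), including the case $G(u)=0$. ∎

*Proof of Theorem 2.6* Use the partition of Lemma 3.3 in (8). By (5), $P(Y_i>t)=|D_i\cap(0,S_X(t))|$. So the cost is at most
$$J_r(\xi)=\frac r{r-1}\int_0^\infty b_{r,\xi}\big(G(S_X(t))\big)\,dt.$$

Take $r=2$ and $\xi=0$. Since $b_{2,0}(x)\le2x$, we get $J_2(0)\le4\rho_G[X]$. This is part 2).

Now take $r=e$. For $x>0$, the number $\ln(b_{e,\xi}(x)/x)$ is the fractional part of $\xi-\ln x$. Hence
$$\int_0^1b_{e,\xi}(x)\,d\xi=(e-1)x,$$
and this also holds for $x=0$. By Tonelli's theorem, $\int_0^1J_e(\xi)\,d\xi=e\,\rho_G[X]$. Thus $J_e(\xi)\le e\,\rho_G[X]$ for some $\xi$, which is part 1). ∎

*Proof of Theorem 2.7* Let $U$ be uniform on $(0,1)$. In markets of both types, $G(u)>0$ for $u>0$. So $0<\rho_G[X]<\infty$ for every bounded $X$ with $P(X>0)>0$.

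1) Put $p=1/n$, $a_0=0$, and $a_j=2^{j-n-1}p$ for $1\le j\le n$. Give each of the $n$ two-quantile parties the distortion $g_{p,c}$, where $c=a_1/n$ for Type I and $c=p$ for Type II. In both cases $nc\le1$.

Starting from $0$, place consecutive intervals in the order
$$E_1,\ E_2,\ F_1,\ E_3,\ F_2,\ \dots,\ E_n,\ F_{n-1},\ F_n,$$
with $|E_j|=a_j-a_{j-1}$ and $|F_j|=p-a_j$. Their total length is at most $np=1$. Put $y_i=2^{n-1-i}$ for $i<n$ and $y_n=1$, so that $\sum_{i\ge j}y_i=2^{n-j}$. Define
$$Y_i=y_i\,\big(1+\varepsilon(1-U)\big)\,\boldsymbol I_{\{U\in F_i\cup E_1\cup\cdots\cup E_i\}},\qquad X=\sum_{i=1}^nY_i.$$
In a market of Type I, party $0$ receives nothing.

Apart from the factor $1+\varepsilon(1-U)$, the loss $X$ equals $2^{n-j}$ on $E_j$ and $y_j$ on $F_j$. These values are weakly decreasing along the chosen order. So $X$ is a strictly decreasing function of $U$ on $\{X>0\}$. Hence $X$ is regular and the $Y_i$ form a treaty. Since $P(Y_i>0)=p$, formula (6) shows that this treaty costs at most
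$$(1+\varepsilon)\,c\sum_iy_i=(1+\varepsilon)\,c\,2^{n-1}. \tag{16}$$

On the other hand, for $0\le t<2^{n-j}$,
$$S_X(t)\ge a_j+\sum_{i=1}^{j-1}(p-a_i)=(j-1)p+a_1.$$
We claim that $G(u)\ge jc$ whenever $u\ge(j-1)p+a_1$. Consider any division of $u$ as in (3).

- If a two-quantile party receives more than $p$, the cost is at least $1\ge jc$.
- If party $0$ is present and receives at least $a_1$, the cost is at least $a_1=nc\ge jc$.
- Otherwise the two-quantile parties receive more than $(j-1)p$ in total and at most $p$ each. At least $j$ of them then receive a positive amount, and the cost is at least $jc$.

This proves the claim. Consequently $G(S_X(t))\ge c\cdot\#\{1\le j\le n:t<2^{n-j}\}$, and
$$\rho_G[X]\ge c\sum_{j=1}^n2^{n-j}=c\,(2^n-1).$$
Together with (16), this proves part 1).

2) (a) *The market and the loss.* Put
$$q=1+n^{-1/2},\qquad\eta=\Big(\sum_{k=1}^nq^k\Big)^{-1},\qquad R=\frac{e\,n\ln q}{q}.$$
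For parameters $p,\delta>0$, let
$$p_k=3^kp\ \ (0\le k\le n),\qquad c_k=\delta q^k\ \ (1\le k\le n),\qquad\sigma=\sum_{k=1}^np_k.$$
Party $k\ge1$ has the distortion $g_{p_k,c_k}$. Put $\kappa=p$ for Type I and $\kappa=1$ for Type II. We choose the parameters so that
$$\sigma\le1,\qquad\sum_{k=1}^nc_k=\frac\delta\eta\le\kappa,\qquad\delta R\le\kappa\eta. \tag{17}$$
For Type I, first choose $p$ small and then $\delta$ small. For Type II, first choose $\delta$ small and then $p$ so small that, in addition, $p_k\le c_k$ for all $k\ge1$.

Define
$$X_0=\max\big\{q^{-1}\boldsymbol I_{\{U<p_1\}},\ \dots,\ q^{-n}\boldsymbol I_{\{U<p_n\}},\ \eta\,\boldsymbol I_{\{U<\sigma\}}\big\},\qquad X=\Big(1+\frac{1-U}n\Big)X_0.$$
Then $X$ is bounded and regular. We have $\eta<q^{-n}$, $G(p_k)\le c_k$ for $k\ge1$, and $G(\sigma)\le\delta/\eta$. Therefore
$$\rho_G[X_0]\le\eta\cdot\frac\delta\eta+q^{-n}c_n+\sum_{k=1}^{n-1}(q^{-k}-q^{-k-1})c_k\le\delta\Big(2+n\,\frac{q-1}q\Big),$$
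and so
$$\rho_G[X]\le\Big(1+\frac1n\Big)\frac\delta q\,\big(2q+n(q-1)\big). \tag{18}$$

It remains to show that every allocation of $X$ costs at least $\delta R$. The lowest layer of $X$ has probability $\sigma$, exactly the sum of the thresholds $p_1,\dots,p_n$. We show that this prevents a cheap allocation from having much overlap.

(b) *Cheap allocations have little overlap.* Let $(Y_0,Y_1,\dots,Y_n)$ be an allocation with cost $C$, where $Y_0=0$ for Type II. Put
$$d_j=\mathrm{VaR}_{p_j}(Y_j),\qquad A_j=\{Y_j>d_j\}\qquad(0\le j\le n),\qquad d=\sum_{j=0}^nd_j.$$
Then $P(A_j)\le p_j$ and $E[Y_0]\ge p\,d_0$. For $j\ge1$, put $m_j=\operatorname{ess\,sup}Y_j$ and $z_j=m_j-d_j+d\ge0$. By (6) and (17),
$$C\ge\kappa d+\sum_{j=1}^nc_j(m_j-d_j)\ge\sum_{j=1}^nc_jz_j. \tag{19}$$
If $d\ge\eta$, the first inequality gives $C\ge\kappa\eta\ge\delta R$. So assume that $d<\eta$.

Let $N=\sum_{j=0}^n\boldsymbol I_{A_j}$. On $\{N=0\}$ we have $X\le d<\eta$. Hence $N\ge1$ on $\{U<\sigma\}$, and
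$$P(N\ge2)\le E[N]-P(N\ge1)\le(p+\sigma)-\sigma=p.$$

Fix $k\in\{1,\dots,n\}$. The event
$$\{U<p_k\}\setminus\big(A_0\cup\cdots\cup A_{k-1}\cup\{N\ge2\}\big)$$
has probability at least
$$p_k-\sum_{j=0}^{k-1}p_j-p=\frac{3^k-1}2\,p>0.$$
Almost every point of this event lies in exactly one $A_j$, and that index satisfies $j\ge k$. At almost every such point,
$$q^{-k}\le X\le m_j+\sum_{i\ne j}d_i=z_j.$$
We have proved:
$$\text{for every }k\in\{1,\dots,n\}\text{ there is }j\in\{k,\dots,n\}\text{ with }z_j\ge q^{-k}. \tag{20}$$

(c) *The factor $e$.* Put $j_0=0$. As long as $j_{l-1}<n$, apply (20) with $k=j_{l-1}+1$ to obtain $j_l>j_{l-1}$ with $z_{j_l}\ge q^{-j_{l-1}-1}$. The sequence ends at $n$. By (19) and the inequality $e^x\ge ex$,
$$C\ge\sum_lc_{j_l}z_{j_l}\ge\frac\delta q\sum_lq^{\,j_l-j_{l-1}}\ge\frac{\delta\,e\ln q}q\sum_l(j_l-j_{l-1})=\delta R.$$
Thus $V(X)\ge\delta R$, and (18) gives the stated bound on the ratio. Its asymptotic form follows from $n\ln q=\sqrt n+O(1)$ and $2q+n(q-1)=\sqrt n+O(1)$. ∎

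## 4 Conclusions

For one insurer and a reinsurer charging the expected value premium, the layer formula gives the minimal cost of a regular loss exactly. For any number of parties with left-continuous distortions and non-negative shares, the minimal cost lies between $1/2$ and $e$ times the formula. Both constants are approached by markets that keep the reinsurer of [1] and whose other members satisfy Assumption A of [1].

Two finer questions are not settled here. The first is the best pair of constants for a fixed number of parties. The second is the least $K$ such that every market with left-continuous distortions admits some $H\in\mathcal G$ with $\rho_H\le V\le K\rho_H$. Corollary 2.9 and the choice $H=G/2$ show that $e\le K\le2e$.

## 5 Appendix

*Proof of Proposition 2.1* Write $\theta=1+\beta$. If $0\le Y\le X$, then $S_Y\le S_X$, and
$$\rho_{g_1}[Y]+\theta E[X-Y]=\int_0^\infty\big[g_1(S_Y(t))+\theta\,(S_X(t)-S_Y(t))\big]\,dt\ge\rho_G[X]. \tag{21}$$
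Hence $V(X)\ge\rho_G[X]$. It suffices to find $f\in\mathcal L$ whose cost is $\rho_G[X]$.

Let $v(u)$ be the least minimizer of the lower semicontinuous function $v\mapsto g_1(v)-\theta v$ on $[0,u]$. The function $v(\cdot)$ is increasing. Indeed, if $u<u'$ and $v(u')<v(u)$, then $v(u')$ would be a smaller minimizer on $[0,u]$. So $w(t)=v(S_X(t))$ is decreasing, and $w\le S_X$. Put
$$I(x)=\big|\{t\ge0:w(t)>S_X(x)\}\big|.$$
The function $I$ is increasing and satisfies $0\le I(x)\le x$. It is left-continuous because $S_X$ is continuous on $(0,\infty)$. Thus $f(x)=x-I(x)$ belongs to $\mathcal L$.

Let $U$ be a rank variable of $X$, and put $Y=I(X)$. Then $Y=|\{t\ge0:w(t)>U\}|$ almost surely. On $\{X>0\}$ this follows from $U=S_X(X)$, and on $\{X=0\}$ both sides vanish. Hence $w(t+)\le S_Y(t)\le w(t)$, so $S_Y=w$ except at countably many points. By the choice of $w$, equality holds in (21). ∎

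*Proof of Proposition 2.2* Here $G(u)=(u-\alpha)_+$. Choose $0<\delta<\min\{1-\alpha,\alpha\varepsilon\}$, let $U$ be uniform on $(0,1)$, and put
$$X=\frac1{U+\delta}\,\boldsymbol I_{\{U<\alpha+\delta\}}.$$
This loss is bounded and regular. Ceding $X\boldsymbol I_{\{U<\alpha\}}$ gives
$$V(X)\le\int_\alpha^{\alpha+\delta}\frac{du}{u+\delta}=\rho_G[X]\le\frac\delta\alpha<\varepsilon.$$

Now let $f\in\mathcal L$, and let $d=\mathrm{VaR}_\alpha(f(X))$ be its premium. The event $\{f(X)>d\}$ has probability at most $\alpha$, while the interval $(\delta/2,\alpha+\delta)$ has length greater than $\alpha$. So this interval contains a point $u$ with $f\big(1/(u+\delta)\big)\le d$.

Since the retained loss is increasing, it is at least $1/(u+\delta)-d$ on $\{U\le u\}$. Therefore
$$E[X-f(X)]+d\ge u\Big(\frac1{u+\delta}-d\Big)+d\ge\frac u{u+\delta}\ge\frac13.\qquad∎$$
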